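# The Best Constant in Duality-Gap Bounds for Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal transport (OT) map can be trained as a generative model by solving a min-max problem. Rout, Korotin and Burnaev bound the squared error of the trained map by $\frac2\beta(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2$, where $\epsilon_1,\epsilon_2$ are the duality gaps and the learned potential is assumed to be $\beta$-strongly convex. We determine what the gaps certify for arbitrary potentials and arbitrary data in a bounded convex domain. Let $\kappa$ be the largest mean Laplacian, under the embedded input distribution, of a convex function whose gradient lies in that domain. We prove that the squared Wasserstein-1 error is at most $2\kappa(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2$, and that $2\kappa$ is exactly the best constant for every input distribution, embedding and dimension. For the squared $L^1$ error of the map, the best multiple of $\epsilon_1+\epsilon_2$ lies between $4\kappa$ and $4.53\kappa$, and equals $4\kappa$ in dimensions up to three. Thus $\kappa<\infty$ is necessary and sufficient for such bounds. When $\kappa=\infty$, we still identify the worst-case rate for each input distribution. For Gaussian noise the constant is a Gaussian width. We also treat unequal dimensions and unbounded data.

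## 1 Introduction

Optimal transport enters generative modeling either as a loss or as the generator itself. In the second approach, a generator $G$ and a potential $\psi$ are trained against each other so that $G$ approximates the OT map $G^*$ from an input distribution $\mu$ to the data distribution $\nu$. Rout et al. (2022) apply this approach directly to images, using an embedding $Q$ when the dimensions differ. Their main result (their Theorem 4.3) is

$$\int\|\hat G-G^*\|^2d\mu\le\frac2\beta(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2, \tag{1}$$

together with the resulting bounds on the Wasserstein distance and the Fréchet inception distance (FID). It requires the learned potential $\hat\psi$ to be $\beta$-strongly convex. As those authors note, their networks need not have this property.

Recent work on the stability of OT yields bounds without strong convexity for several classes of input distributions (§3). These results give sufficient conditions, with exponents that are sharp over a class. In generative modeling, however, the input distribution is fixed and often known, while the data and the trained potential are not under the user's control. We therefore ask for the best bound for a *given* input distribution.

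**Contributions.**

1. For every $\mu$ and $Q$, we find the exact constant that replaces $1/\beta$ in the Wasserstein-1 version of (1). We find the best constant for the $L^1$ error of the map up to a factor $1.133$, uniformly in the dimension (§4.1).
2. For every $\mu$ and $Q$, singular ones included, we determine the worst-case map error at every gap size, up to a factor depending only on the dimension (§4.2).
3. For linear embeddings between unequal dimensions, we show that convexity of $\hat\psi$ is needed only orthogonally to the embedded noise (§4.3). For Gaussian noise we allow unbounded data (§4.4). We compute the constant in standard cases (§5).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\Delta$ for the Laplacian, $G_\#\mu$ for the pushforward and $\mathcal W_1$ for the Wasserstein-1 distance. The letter $N$ denotes a standard Gaussian vector independent of all other variables, and $\gamma_\sigma$ is the law of $\sigma N$. A convex body is a compact convex set with nonempty interior. Its support function is $h_{\mathcal Y}(z)=\max_{y\in\mathcal Y}\langle z,y\rangle$, and its Gaussian width is $w(\mathcal Y)=\mathbb E\,h_{\mathcal Y}(N)$.

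## 2 Background on Optimal Transport

**Setting.** Let $\mu$ be a probability distribution on $\mathbb R^H$ and let $Q:\mathbb R^H\to\mathbb R^D$ be Borel. We assume that $\alpha=Q_\#\mu$ has a finite second moment. Except in §4.4, the data domain $\mathcal Y\subset\mathbb R^D$ is a convex body, such as $[-1,1]^D$, and $\nu$ is any distribution on $\mathcal Y$. An *OT plan* is a coupling of $\mu$ and $\nu$ that minimizes the mean of $\frac12\|Q(x)-y\|^2$.

**Saddle point problem.** A *generator* is a Borel map $G:\mathbb R^H\to\mathcal Y$. A *potential* is a Borel function $\psi:\mathcal Y\to\mathbb R\cup\{+\infty\}$ that is bounded below and $\nu$-integrable. The objective is

$$\mathcal L(\psi,G)=\int\big\{\langle Q(x),G(x)\rangle-\psi(G(x))\big\}d\mu(x)+\int\psi\,d\nu .$$

The duality gaps of a pair $(\hat\psi,\hat G)$ are

$$\epsilon_1=\sup_G\mathcal L(\hat\psi,G)-\mathcal L(\hat\psi,\hat G),\qquad \epsilon_2=\sup_G\mathcal L(\hat\psi,G)-\inf_\psi\sup_G\mathcal L(\psi,G).$$

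Rout et al. take the suprema over all $\mathbb R^D$-valued maps. This can only increase the gaps, so our upper bounds also hold with their definition.

**Gaps as mean slacks.** Put

$$\overline\psi(z)=\sup_{y\in\mathcal Y}\{\langle z,y\rangle-\psi(y)\},\qquad g_\psi(z,y)=\overline\psi(z)+\psi(y)-\langle z,y\rangle\ge0 .$$

We call $g_\psi$ the *slack*. Let $(X,Y^*)$ be distributed according to any OT plan, and write $Z=Q(X)$ and $\hat Y=\hat G(X)$. Interchanging supremum and integral gives $\sup_G\mathcal L(\psi,G)=\int\overline\psi\,d\alpha+\int\psi\,d\nu$. By Kantorovich duality (Villani, 2008, Theorem 5.10), the infimum of this over $\psi$ is $\mathbb E\langle Z,Y^*\rangle$. Hence

$$\epsilon_1=\mathbb E\,g_{\hat\psi}(Z,\hat Y),\qquad\epsilon_2=\mathbb E\,g_{\hat\psi}(Z,Y^*). \tag{2}$$

## 3 Error Bounds in Optimal Transport

**Bounds from regularity of a potential.** Makkuva et al. (2020) and Rout et al. (2022) assume that a learned potential is strongly convex. Fan et al. (2021) prove a weighted analogue for general costs. Li and Nochetto (2021) assume instead that the true map is Lipschitz. Asadulaev et al. (2022) make no assumption on the potential but need a strongly convex cost functional, which excludes classical OT.

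**Bounds from regularity of the input distribution.** This line of work is the closest to ours. Much of it builds on the estimates of Carlier et al. (2025) for the oscillation of subgradients.

- Mérigot (2026) and Cazelles et al. (2026) bound map errors by suboptimality gaps for bounded, compactly supported densities.
- Ford (2026, Theorem 2.2 and Lemma 2.4) treats compactly supported inputs that give mass $O(r^{D-1+\theta})$ to balls of radius $r$. His estimates give an $L^1$ error of order $\epsilon^{\theta/(1+\theta)}$, with constants exponential in $D$.
- Ruan (2026) proves an upper bound through an oscillation profile of the input. He obtains sharp rates over classes defined by density and moment constraints.
- Wang and Wang (2026) obtain polynomial dependence on $D$. Consider a density of total variation $B$, data in a ball of radius $R$, and a feasible plan with cost gap $\epsilon$. Their inequalities (13) and (21) bound the squared $L^2$ error by $\frac8{\sqrt3}R^{3/2}\sqrt{B\epsilon}$.

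These works estimate Fenchel–Young slacks, so through (2) they bear on non-convex potentials too. In particular, the exponent in Theorem 4.1 is already known for bounded, compactly supported densities. To our knowledge, the best constant, the necessary and sufficient condition, and the matching rate for each individual input distribution are new.

## 4 Error Analysis for Arbitrary Potentials

### 4.1 The Best Constant

Let $\mathcal C$ be the class of smooth convex functions $\phi:\mathbb R^D\to\mathbb R$ with $\nabla\phi(\mathbb R^D)\subset\mathcal Y$. Define

$$\kappa=\kappa(\alpha,\mathcal Y)=\sup_{\phi\in\mathcal C}\int\Delta\phi\,d\alpha\in(0,\infty].$$

This number depends on neither the data distribution nor the trained networks. For example, $\kappa(\gamma_1,\mathcal Y)=w(\mathcal Y)$; see §5.

**Theorem 4.1.** *Let $\mu,Q,\mathcal Y$ be as in §2.*

*(a) Suppose $\kappa<\infty$. For every $\nu$, the OT plan is unique and is given by a map $G^*$. For every potential $\hat\psi$ and generator $\hat G$,*

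$$\mathcal W_1^2(\hat G_\#\mu,\nu)\le2\kappa\,(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2, \tag{3}$$

$$\|\hat G-G^*\|_{L^1(\mu)}^2\le4.53\,\kappa\,(\epsilon_1+\epsilon_2). \tag{4}$$

*If $D\le3$, then $4.53$ can be replaced by $4$.*

*(b) Let $0<k<\kappa\le\infty$. There is a finitely supported $\nu$ with a unique OT plan, given by a map $G^*$, and a convex potential with $\epsilon_2=0$, such that each of the inequalities*

$$\mathcal W_1^2(\hat G_\#\mu,\nu)>2k\epsilon_1,\qquad\|\hat G-G^*\|^2_{L^1(\mu)}>4k\epsilon_1$$

*holds for some generator $\hat G$.*

We prove (a) in Appendix A.1 and (b) in Appendix A.2. Together they show that $2\kappa$ is the best constant in (3), and that a bound of the form (3) or (4) holds if and only if $\kappa<\infty$. Moreover, (3) is asymptotically attained for every ratio $\epsilon_1:\epsilon_2$, and requiring continuous potentials does not lower the constants (Remark A.4).

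The passage from $L^2$ in (1) to $L^1$ is forced by a standard example. Take $\alpha=\gamma_1$ on $\mathbb R$, $\mathcal Y=[-1,1]$, $\hat\psi=0$, $Y^*=\operatorname{sign}(Z)$ and $\hat Y=\operatorname{sign}(Z-r)$. As $r\downarrow0$, we have $\epsilon_2=0$ and $\epsilon_1\asymp r^2$, while the squared $L^2$ and Wasserstein-2 errors are of order $r$. This matches the following consequence of (4):

$$\|\hat G-G^*\|_{L^2(\mu)}^2\le\operatorname{diam}(\mathcal Y)\sqrt{4.53\,\kappa(\epsilon_1+\epsilon_2)}. \tag{5}$$

FID nevertheless remains linear in the gaps.

**Corollary 4.2.** *Let $\kappa<\infty$ and let the feature extractor $\mathcal I$ be $L$-Lipschitz. If the covariance of $\mathcal I_\#\nu$ has smallest eigenvalue $\lambda>0$, then*

$$\mathrm{FID}(\hat G_\#\mu,\nu)\le2\kappa L^2\Big(1+\frac{4\operatorname{diam}(\mathcal I(\mathcal Y))^2}{\lambda}\Big)(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2 .$$

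The proof is in Appendix A.3.

**Relation to previous works.** Strong convexity in (1) bounds the Hessian of the conjugate potential everywhere. Theorem 4.1 uses only its mean trace, which is at most $\kappa$ for every potential. In the setting of Wang and Wang quoted in §3 we have $\kappa\le RB$, so (5) gives a bound of their form, with constant $4.26$. The $L^1$ bound (4) does not follow from such an $L^2$ bound.

Wang and Wang also bound a second derivative along a regularization of the potential, and they discuss heat smoothing. Our proof of (3) uses the variance formula for the Hessian of a log-sum-exp function, which is standard in entropic OT (see Delalande, 2022). The construction in (b) is guided by the Hessian formula for semi-discrete OT (Kitagawa et al., 2019).

### 4.2 Arbitrary Input Distributions

When $\kappa=\infty$, a slower rate may still hold. Let $\omega(\epsilon)$ be the supremum of $\mathbb E\|\hat Y-Y^*\|$ over all $\nu$, all OT plans, and all $(\hat\psi,\hat G)$ with $\epsilon_1+\epsilon_2\le\epsilon$. Put

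$$\kappa_\sigma=\kappa(\alpha*\gamma_\sigma,\mathcal Y),\qquad\Omega(\epsilon)=\inf_{\sigma>0}\Big\{\frac\epsilon\sigma+\sigma\kappa_\sigma\Big\}.$$

The number $\kappa_\sigma$ is always finite (Proposition 5.1).

**Theorem 4.3.** *For all $\mu,Q,\mathcal Y$ as in §2 and all $\epsilon>0$,*

$$\frac{\Omega(\epsilon)}{3\sqrt D}\le\omega(\epsilon)\le\sqrt{2\pi}\,\Omega(\epsilon).$$

We prove this in Appendix A.4. For example, if $\kappa_\sigma\asymp\sigma^{\theta-1}$ as $\sigma\to0$, with $0\le\theta\le1$, then $\omega(\epsilon)\asymp\epsilon^{\theta/(1+\theta)}$ as $\epsilon\to0$. The order $\sqrt D$ in the comparison is needed: for a Dirac input and the unit ball, $\omega\le2$ while $\Omega=\mathbb E\|N\|$.

**Relation to previous works.** Gigli (2011) characterizes the inputs for which every target has a unique OT plan given by a map. Theorem 4.3 is a quantitative counterpart for bounded targets. The lower bounds of Ford (2026) and Ruan (2026) use specially constructed inputs, whereas here the input is prescribed.

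### 4.3 Unequal Dimensions

If $H<D$ and $Q$ is locally Lipschitz, then $\alpha$ is singular and $\kappa=\infty$ (Proposition 5.1). For linear $Q$ the reason is simple. A potential that depends only on $Q^\top y$ cannot detect changes of $\hat G$ along $\ker Q^\top$. The next theorem shows that no assumption on $\hat\psi$ is needed for the remaining component.

**Theorem 4.4.** *Let $Q$ be linear and injective, and suppose $\kappa_Q=\kappa(\mu,Q^\top\mathcal Y)<\infty$. Put $\mathcal E=\sqrt{4.53\,\kappa_Q(\epsilon_1+\epsilon_2)}$.*

*(a) For every $\nu$, every OT plan and every $(\hat\psi,\hat G)$,*

$$\mathcal W_1^2\big((Q^\top\hat G)_\#\mu,\,(Q^\top)_\#\nu\big)\le2\kappa_Q(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2,\qquad\mathbb E\|Q^\top(\hat Y-Y^*)\|\le\mathcal E .$$

*The constant $2\kappa_Q$ is the best possible, and $4.53$ cannot be replaced by a number below $4$.*

*(b) Suppose also that $\hat\psi(y)+\frac\rho2\|Q^\top y\|^2$ is $\beta$-strongly convex for some $\rho\ge0$ and $\beta>0$. Then*

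$$\mathbb E\|\hat Y-Y^*\|\le\sqrt{\frac2\beta}\,(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})+\sqrt{\frac\rho\beta}\,\mathcal E,$$

$$\mathbb E\|\hat Y-Y^*\|^2\le\frac2\beta(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2+\frac\rho\beta\operatorname{diam}(Q^\top\mathcal Y)\,\mathcal E .$$

The proof is in Appendix A.5. By compactness, the hypothesis of (b) holds for some $\rho,\beta$ whenever $\hat\psi$ is $C^2$ near $\mathcal Y$ and its Hessian is positive definite on $\ker Q^\top$ throughout $\mathcal Y$.

**Relation to previous works.** For $\rho=0$, the last inequality is (1). Chu et al. (2026) study the distinction between identifiable tangential directions and ambiguous normal directions. Part (a) gives the best constant for the tangential component under a linear embedding.

### 4.4 Gaussian Noise and Unbounded Data

For Gaussian noise, the size of the domain can be replaced by the correlation between inputs and outputs. In this subsection $\mathcal Y=\mathbb R^D$, and potentials need not be bounded below.

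**Theorem 4.5.** *Let $\mu=\mathcal N(0,I_H)$, let $Q$ be linear, and let $\nu$ and $\hat G_\#\mu$ have finite second moments. Suppose $\epsilon=\epsilon_1+\epsilon_2<\infty$. For any OT plan, put $\ell=\frac12\mathbb E\langle QX,\hat Y+Y^*\rangle$. Then*

$$\big(\mathbb E\|Q^\top(\hat Y-Y^*)\|\big)^2\le2\pi\,\epsilon\Big(\ell+\frac\epsilon4\Big).$$

*If $Q\neq0$, equality occurs in examples with $\epsilon>0$.*

We prove this in Appendix A.6. Here $\mathbb E\langle QX,Y^*\rangle$ is the value of the min-max problem, and $\mathbb E\langle QX,\hat Y\rangle$ is a term of the training loss.

**Relation to previous works.** The proof rotates a pair of independent Gaussian vectors. This device is familiar from Gaussian concentration (Pisier, 1986) and from the study of near-maximizers of Gaussian fields (Chatterjee, 2014).

## 5 Examples

**Proposition 5.1.**

1. *For every $\alpha_0$, $\kappa(\alpha_0*\gamma_\sigma,\mathcal Y)\le w(\mathcal Y)/\sigma$, with equality if $\alpha_0$ is a Dirac mass.*
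2. *If $\alpha$ has a density $p$ of bounded variation and $\mathcal Y$ lies in a ball of radius $R$, then $\kappa\le R\,|\nabla p|(\mathbb R^D)$. If $\alpha$ is uniform on $[0,1]^D$ and $\mathcal Y$ is such a ball, then $\kappa=2DR$.*
3. *If $D\ge2$ and $\kappa<\infty$, then $\alpha$ has a density $p$, and $D\operatorname{vol}(\mathcal Y)^{1/D}\|p\|_{L^{D/(D-1)}}\le\kappa$.*

The proof is in Appendix A.7. Since $\Delta\phi\ge0$, the inequality $\alpha\le M\alpha'$ implies $\kappa(\alpha,\mathcal Y)\le M\kappa(\alpha',\mathcal Y)$. So $\kappa$ is finite for every density dominated by an integrable function of bounded variation.

We now consider the tasks of Rout et al. (2022), with $\mathcal Y=[-1,1]^D$.

**Generation from noise.** Let $\mu=\mathcal N(0,I_H)$ and let $Q$ be an injective linear upscaling with rows $q_1,\dots,q_D$. The constant in Theorem 4.4 is exactly

$$\kappa_Q=w(Q^\top\mathcal Y)=\sqrt{2/\pi}\,\sum_{j=1}^D\|q_j\| .$$

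**Denoising.** The input is an arbitrary image distribution convolved with $\gamma_\sigma$, and $Q$ is the identity. Theorem 4.1 controls the whole map, with $\kappa\le\sqrt{2/\pi}\,D/\sigma$.

**Colorization and inpainting.** The inputs lie in a proper affine subspace, so $\kappa=\infty$. No bound of the form (3) or (4) holds for all potentials and data distributions.

## 6 Conclusion

Without convexity of the potential, the duality gaps bound the squared $\mathcal W_1$ and $L^1$ errors linearly exactly when $\kappa$ is finite. The best $\mathcal W_1$ bound has the form of (1), with $\kappa$ in place of $1/\beta$. For other inputs, the growth of $\kappa_\sigma$ as $\sigma\to0$ determines the rate.

**Limitations.** For $D\ge4$, we do not know whether $4.53$ in (4) can be lowered to $4$. Sharpness refers to the worst case over data and potentials, and (1) can be stronger when its hypothesis holds. As in (1), the gaps are population quantities. We do not estimate them from samples or show that training makes them small.

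## A Proofs

The class $\mathcal C$ is convex and invariant under translations of the argument. In particular, $\kappa_\sigma\le\kappa$.

### A.1 Proof of Theorem 4.1(a)

The first lemma bounds the second differences in all directions by a single averaged Laplacian.

**Lemma A.1.** *Let $\phi$ be smooth and convex on $\mathbb R^D$, with bounded gradient and Hessian. Let $e$ be a unit vector, and put $J_r=\phi(z+re)+\phi(z-re)-2\phi(z)$.*

*(i) If $r=7\sigma/\sqrt{10}$, then $J_r\le\sqrt{2\pi}\,\sigma r\;\mathbb E\Delta\phi(z+\sigma N)$.*

*(ii) If $D=3$, then $J_r\le\int_{\|v\|<r}\frac{\Delta\phi(z+v)}{2\pi\|v\|}\,dv$. The kernel has total mass $r^2$.*

*Proof.* (i) By translation and scaling, take $z=0$ and $\sigma=1$. Write $N=\xi e+N'$ with $N'\perp e$, and put $u(s)=\phi(se)$. Gaussian integration by parts gives

$$\mathbb E\Delta\phi(N)=\mathbb E[(\xi^2-1)\phi(N)]+\mathbb E\langle N',\nabla\phi(N)\rangle .$$

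By convexity, $\langle N',\nabla\phi(N)\rangle\ge\phi(N)-u(\xi)$ and $\mathbb E[\phi(N)\mid\xi]\ge u(\xi)$. Therefore

$$\mathbb E\Delta\phi(N)\ge\mathbb E[\xi^2\phi(N)]-\mathbb Eu(\xi)\ge\mathbb E[(\xi^2-1)u(\xi)]=\frac1{\sqrt{2\pi}}\int u''(s)e^{-s^2/2}ds .$$

We also have $J_r=r\int(1-|s|/r)_+u''(s)\,ds$ and $u''\ge0$. Since $r^2/2=49/20$, it remains to check that $1-q\le e^{-49q^2/20}$ on $[0,1)$.

The function $-\log(1-q)-49q^2/20$ vanishes at $0$. It increases up to $2/7$, decreases up to $5/7$, and then increases. Its value at $5/7$ is $\log(7/2)-5/4>0$. This proves (i).

(ii) Take $z=0$ and $r=1$. Averaging $\phi$ over rotations about $e$ changes neither side. So we may assume that $\phi$ depends only on the axial coordinate $h$ and the distance $\varrho$ to the axis. Convexity and symmetry give $\partial_\varrho\phi\ge0$.

Let $m(s)$ be the mean of $\phi$ on the sphere of radius $s$. By the divergence theorem, the right side equals

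$$\int_0^1\frac2s\,(s^2m')'\,ds=2[m(1)+m'(1)]-2\phi(0).$$

On the unit sphere, $h$ is uniform on $[-1,1]$ and $\varrho=\sqrt{1-h^2}$. Hence

$$2[m(1)+m'(1)]=\int_{-1}^1(\phi+h\,\partial_h\phi+\varrho\,\partial_\varrho\phi)\,dh=\int_{-1}^1\Big(\frac{d}{dh}[h\phi]+\frac{\partial_\varrho\phi}{\varrho}\Big)dh\ge\phi(e)+\phi(-e).\qquad\square$$

**Lemma A.2.** *Let $\psi:\mathcal Y\to\mathbb R\cup\{+\infty\}$ be Borel, bounded below and not identically $+\infty$. Let $Z\sim\alpha$, and let $Y_1,Y_2$ be $\mathcal Y$-valued random vectors with $\mathbb E\,g_\psi(Z,Y_i)\le\epsilon_i<\infty$. Then*

$$\mathcal W_1(\operatorname{Law}Y_1,\operatorname{Law}Y_2)\le\sqrt{2\kappa}\,(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})\quad\text{if }\kappa<\infty, \tag{6}$$

$$\mathbb E\|Y_1-Y_2\|\le\frac{\sqrt{10}}{7}\,\frac{\epsilon_1+\epsilon_2}\sigma+\sqrt{2\pi}\,\sigma\kappa_\sigma\quad\text{for all }\sigma>0, \tag{7}$$

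$$\mathbb E\|Y_1-Y_2\|\le\frac{\epsilon_1+\epsilon_2}r+r\kappa\quad\text{for all }r>0,\text{ if }D\le3. \tag{8}$$

*Proof of (6).* Let $f$ be 1-Lipschitz on $\mathcal Y$, and define the finite convex function

$$S(s)=\int\overline{\psi-sf}\;d\alpha,\qquad s\in\mathbb R. \tag{9}$$

We claim that $S(s)-\kappa s^2/2$ is concave. Choose $y_1,y_2,\dots$ such that the points $(y_i,\psi(y_i))$ are dense in the graph of $\psi$ over $\{\psi<\infty\}$. Since $f$ is continuous, the supremum defining $\overline{\psi-sf}$ can be taken over this sequence. For $\eta>0$ and $m\ge1$, put

$$\Phi_s(z)=\eta\log\sum_{i\le m}\exp\frac{\langle z,y_i\rangle-\psi(y_i)+sf(y_i)}\eta .$$

Let $p_i$ be the $i$-th summand divided by the sum. Then $\nabla\Phi_s=\sum_ip_iy_i\in\mathcal Y$, so $\Phi_s\in\mathcal C$. Moreover,

$$\partial_s^2\Phi_s=\frac1{2\eta}\sum_{i,j}p_ip_j\big(f(y_i)-f(y_j)\big)^2\le\frac1{2\eta}\sum_{i,j}p_ip_j\|y_i-y_j\|^2=\Delta\Phi_s .$$

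The first two $s$-derivatives are bounded, so we may differentiate under the integral. It follows that $\int\Phi_s\,d\alpha-\kappa s^2/2$ is concave. Let $\eta\to0$, using uniform convergence, and then $m\to\infty$, using monotone convergence. This proves the claim.

Thus $S$ is $C^{1,1}$, with $0\le S''\le\kappa$ almost everywhere. Using $Y_i$ as a competitor in (9) gives

$$S(0)-\epsilon_i+s\,\mathbb Ef(Y_i)\le S(s)\le S(0)+sS'(0)+\kappa s^2/2 .$$

Optimizing over $s$ yields $|\mathbb Ef(Y_i)-S'(0)|\le\sqrt{2\kappa\epsilon_i}$. The triangle inequality and Kantorovich–Rubinstein duality give (6).

*Proof of (7) and (8).* Since $\overline\psi(z+v)-\overline\psi(z)\le h_{\mathcal Y}(v)$, the convex function $\overline\psi$ is Lipschitz and its gradient lies in $\mathcal Y$ almost everywhere. Hence $\phi=\overline\psi*\gamma_\theta$ belongs to $\mathcal C$, has bounded Hessian, and satisfies $\|\phi-\overline\psi\|_\infty=O(\theta)$.

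For all $v$ and $y$, we have $\overline\psi(z+v)\ge\overline\psi(z)-g_\psi(z,y)+\langle v,y\rangle$. Given $y_1,y_2$, choose a unit vector $e$ with $\langle e,y_1-y_2\rangle=\|y_1-y_2\|$. Apply the inequality to $(re,y_1)$ and to $(-re,y_2)$, and add:

$$r\|y_1-y_2\|\le g_\psi(z,y_1)+g_\psi(z,y_2)+\phi(z+re)+\phi(z-re)-2\phi(z)+O(\theta).$$

Lemma A.1(i) bounds the second difference independently of $e$. Substitute $(Z,Y_1,Y_2)$, take expectations, use $\mathbb E\Delta\phi(Z+\sigma N)\le\kappa_\sigma$, and let $\theta\to0$. This gives (7).

For (8), use Lemma A.1(ii) and the translation invariance of $\mathcal C$ instead. If $D<3$, regard $\phi$ as a function on $\mathbb R^3$ that is constant in the extra coordinates. $\square$

We can now prove (a). Use $\kappa_\sigma\le\kappa$ in (7) and optimize over $\sigma$:

$$\big(\mathbb E\|Y_1-Y_2\|\big)^2\le\frac{8\sqrt{5\pi}}7\,\kappa(\epsilon_1+\epsilon_2),\qquad\frac{8\sqrt{5\pi}}7=4.5295\ldots \tag{10}$$

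For $D\le3$, optimizing (8) gives the constant $4$.

Take two OT plans, possibly equal, and draw $Y_1,Y_2$ from them independently given $X$. By (2), both mean slacks equal the outer gap of the potential, which can be made arbitrarily small. So $Y_1=Y_2$ almost surely. Hence the plan is unique and deterministic. Finally, (2), (6) and (10) give (3) and (4). $\square$

### A.2 Proof of Theorem 4.1(b)

We approximate a nearly maximizing $\phi$ by a piecewise affine function whose slopes lie on small cubic grids. The grids are aligned with the eigenvectors of the Hessian and colored like a checkerboard. A single Lipschitz function then changes at the maximal rate between all neighboring points of a grid.

**Lemma A.3.** *Let $0<k<\kappa$. There are $\delta,t>0$, a finite set $F=F^+\sqcup F^-\subset\mathcal Y$ with both parts nonempty, and $\psi:F\to\mathbb R$ with the following properties.*

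- *Distinct points of $F$ are at distance at least $\delta$.*
- *For $\alpha$-almost every $z$, the maximizer of $\langle z,y\rangle-\psi(y)$ over $F$ is unique.*
- *With $m^\pm(z)=\min_{y\in F^\pm}\{\psi(y)-\langle z,y\rangle\}$,*

$$\int\big(t\delta-|m^+-m^-|\big)_+\,d\alpha>kt^2. \tag{11}$$

*Proof. Step 1: a smooth potential.* Choose $\phi\in\mathcal C$ with $\int\Delta\phi\,d\alpha>k$, and a ball $B(y_0,r_0)\subset\mathcal Y$. Take a convex combination of $\phi$ with $\langle y_0,z\rangle+r_0\sqrt{1+\|z\|^2}$, giving the latter a small weight. We may thus assume that $\nabla^2\phi$ is positive definite everywhere.

Then $z\mapsto y_z=\nabla\phi(z)$ is a diffeomorphism onto an open set $V\subset\mathcal Y$. The Legendre transform $\psi$ of $\phi$ is smooth on $V$, with $\nabla\psi(y_z)=z$ and $\nabla^2\psi(y_z)=M_z:=(\nabla^2\phi(z))^{-1}$. Choose a compact set $K$ and $\zeta>0$ such that

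$$\int_K\operatorname{tr}M_z^{-1}\,d\alpha(z)>k+\zeta .$$

*Step 2: a quadratic model.* Call $n\in\mathbb Z^D$ even or odd according to the parity of $\sum_jn_j$. For a positive definite matrix $M$ and $u\in[0,2)^D$, let $a^+(M,u)$ and $a^-(M,u)$ be the minima of $\frac12\langle M(n+u),n+u\rangle$ over even and odd $n$, respectively. With $U$ uniform on $[0,2)^D$, define

$$\Gamma_\tau(M)=\tau^{-2}\,\mathbb E\big(\tau-|a^+(M,U)-a^-(M,U)|\big)_+ .$$

This is continuous in $M$, because locally only finitely many $n$ matter.

Suppose $M=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$. The overall minimizer $n+U$ has independent coordinates $v_j$, uniform on $[-\frac12,\frac12]$. Changing the parity requires changing at least one coordinate. The cheapest change of coordinate $j$ is a unit step, and it costs $\lambda_j(\frac12-|v_j|)$. Hence $|a^+-a^-|=\min_j\lambda_j(\frac12-|v_j|)$. For $\tau\le\frac12\min_j\lambda_j$, this gives

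$$\Gamma_\tau(M)=\tau^{-2}\int_0^\tau\Big[1-\prod_j\Big(1-\frac{2s}{\lambda_j}\Big)\Big]ds=\operatorname{tr}M^{-1}+O(\tau).$$

The error is uniform when the $\lambda_j$ are bounded away from zero. We can therefore fix $\tau>0$ such that

$$\Gamma_\tau(P^\top M_zP)>\operatorname{tr}M_z^{-1}-\zeta \tag{12}$$

whenever $z\in K$ and $P$ is an orthogonal matrix that diagonalizes $M_z$.

*Step 3: patching the grids.* By continuity, (12) persists near each $z\in K$ with the same $P$. So the compact set $\nabla\phi(K)$ is covered by finitely many open balls $B_i\subset V$, with orthogonal matrices $P_i$, such that (12) holds with $P_i$ whenever $y_z\in B_i$. We choose the radii so that the boundaries are null for $(\nabla\phi)_\#\alpha$. The open sets $V_i=B_i\setminus\bigcup_{j<i}\operatorname{cl}B_j$ are disjoint and cover $\nabla\phi(K)$ up to a null set.

Define the random finite set

$$F=\bigcup_i\big\{y=\delta P_i(n+U):\ n\in\mathbb Z^D,\ B(y,\delta)\subset V_i\big\}.$$

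Put $y$ in $F^+$ if $n$ is even and in $F^-$ if $n$ is odd. Distinct points are at distance at least $\delta$. For small $\delta$, both parts are nonempty for every $U$. We use the restriction of $\psi$ to $F$ and set $t=\tau\delta$.

Fix $z$ with $y_z\in V_i$. For small $\delta$, the points of $F$ in a fixed neighborhood of $y_z$ are the points $y_z+\delta P_i(n+U')$ in that neighborhood. Here $U'$ is $U-P_i^\top y_z/\delta$ reduced modulo $2\mathbb Z^D$. This reduction preserves parity, and $U'$ is again uniform on $[0,2)^D$. The functions

$$v\mapsto\delta^{-2}\big[\psi(y_z+\delta v)-\psi(y_z)-\delta\langle z,v\rangle\big]$$

are convex and nonnegative, vanish at $0$, and converge locally uniformly to $\frac12\langle M_zv,v\rangle$ as $\delta\to0$. By convexity, their values outside a ball centered at $0$ are at least their minimum on its boundary. So the minimizers over $F^\pm$ stay in a bounded set of $v$. It follows that, uniformly in $U$,

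$$\delta^{-2}\big(m^+(z)-m^-(z)\big)-(a^+-a^-)(P_i^\top M_zP_i,U')\longrightarrow0 .$$

Consequently,

$$t^{-2}\,\mathbb E_U\big(t\delta-|m^+(z)-m^-(z)|\big)_+\longrightarrow\Gamma_\tau(P_i^\top M_zP_i).$$

By Tonelli's theorem, Fatou's lemma and (12),

$$\liminf_{\delta\to0}\;t^{-2}\,\mathbb E_U\int\big(t\delta-|m^+-m^-|\big)_+d\alpha\ge\int_K(\operatorname{tr}M_z^{-1}-\zeta)\,d\alpha>k .$$

Thus (11) holds for some $\delta$ and some value of $U$.

*Step 4: removing ties.* A tie between $y,y'\in F$ occurs on the hyperplane $\langle z,y-y'\rangle=\psi(y)-\psi(y')$. Only countably many hyperplanes with a given normal have positive $\alpha$-mass. So a generic small perturbation of the values of $\psi$ on $F$ makes all ties null, and it preserves the strict inequality (11). $\square$

We now prove (b). Extend $\psi$ by $+\infty$ outside $F$. Put $f=\pm\delta/2$ on $F^\pm$. This function is 1-Lipschitz on $F$, and we extend it to a 1-Lipschitz function on $\mathcal Y$.

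The integrand in (9) is $\max\{s\delta/2-m^+,\,-s\delta/2-m^-\}$. Its symmetric second difference at $0$ with step $t$ is $(t\delta-|m^+-m^-|)_+$. Hence

$$S(t)+S(-t)-2S(0)>kt^2. \tag{13}$$

Let $G_s(x)$ maximize $\langle Q(x),y\rangle-\psi(y)+sf(y)$ over $F$, with ties broken in a fixed order. Put $G^*=G_0$, $\nu=G^*_\#\mu$ and $\hat\psi=\psi$. The plan given by $G^*$ has zero slack, so it is optimal and $\epsilon_2=0$. By (2), every OT plan has zero slack. Since maximizers are almost surely unique, so is the OT plan.

*The Wasserstein error.* Let $e(s)=\mathbb E\,g_\psi(Z,G_s(X))$ be the inner gap of $G_s$. Then

$$S(s)-S(0)=s\int\big(f(G_s)-f(G_0)\big)d\mu-e(s)\le|s|\,\mathcal W_1\big((G_s)_\#\mu,\nu\big)-e(s).$$

By (13), the left side exceeds $kt^2/2$ for one of $s=\pm t$. For that $s$,

$$\mathcal W_1\big((G_s)_\#\mu,\nu\big)>\frac{e(s)}t+\frac{kt}2\ge\sqrt{2k\,e(s)} .$$

*The map error.* Let $\hat G(x)$ maximize $t\|y-G^*(x)\|-g_\psi(Q(x),y)$ over $F$. Compare with $y=G^*(x)$ and with the best point of the opposite color. The maximum is then at least $(t\delta-|m^+-m^-|)_+$, evaluated at $Q(x)$. By (11),

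$$\|\hat G-G^*\|_{L^1(\mu)}>\frac{\epsilon_1}t+kt\ge2\sqrt{k\epsilon_1}.$$

Finally, replace $\psi$ by its lower convex envelope. This keeps $\overline\psi$ unchanged and does not increase any slack. $\square$

**Remark A.4.** *Every ratio of the gaps.* Let $\kappa<\infty$. Since $0\le S''\le\kappa$, inequality (13) implies

$$\int_{-t/2}^{t/2}(\kappa-S'')\,ds\le2(\kappa-k)t.$$

We also have $S'(s)=\int f(G_s)\,d\mu$ and $e(s)=\int_0^suS''(u)\,du$. Fix $a,b\in[0,\frac12]$ with $a+b>0$, and take $\hat\psi=\psi$, $\hat G=G_{at}$ and $\nu=(G_{-bt})_\#\mu$. The map $G_{-bt}$ is optimal because it has zero slack for $\psi+btf$. As $k\uparrow\kappa$,

$$\frac{\epsilon_1}{t^2}\to\frac{\kappa a^2}2,\qquad\frac{\epsilon_2}{t^2}\to\frac{\kappa b^2}2,\qquad\frac{\mathcal W_1(\hat G_\#\mu,\nu)}t\ge\frac{S'(at)-S'(-bt)}t\to\kappa(a+b).$$

So the ratio of the two sides of (3) tends to $1$.

*Continuous potentials.* For a lower semicontinuous $\psi$, the Lipschitz functions $\psi_j(y)=\inf_{y'}\{\psi(y')+j\|y-y'\|\}$ increase to $\psi$. By compactness of $\mathcal Y$, the conjugates $\overline{\psi_j}$ decrease to $\overline\psi$. The gaps therefore converge, by monotone convergence. The gaps are also continuous under uniform perturbations of the potential. So the best constants are unchanged if potentials are restricted to any dense subset of $C(\mathcal Y)$, such as a universal class of neural networks.

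### A.3 Proof of Corollary 4.2

Let $A,B$ be the features of a $\mathcal W_1$-optimal coupling of $\hat G_\#\mu$ and $\nu$. Then $d=\mathbb E\|A-B\|\le L\,\mathcal W_1(\hat G_\#\mu,\nu)$. Since the trace is at most the nuclear norm $\|\cdot\|_*$,

$$\mathrm{FID}=\|\mathbb EA-\mathbb EB\|^2+\operatorname{tr}(\Sigma_A+\Sigma_B)-2\|\Sigma_A^{1/2}\Sigma_B^{1/2}\|_*\le d^2+\|\Sigma_A^{1/2}-\Sigma_B^{1/2}\|_F^2 .$$

Let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigenpairs of $\Sigma_A$ and $\Sigma_B$. Since $b_j\ge\lambda$,

$$\|\Sigma_A^{1/2}-\Sigma_B^{1/2}\|_F^2=\sum_{i,j}\frac{(a_i-b_j)^2}{(\sqrt{a_i}+\sqrt{b_j})^2}\langle u_i,v_j\rangle^2\le\frac{\|\Sigma_A-\Sigma_B\|_F^2}\lambda .$$

The identity $\Sigma_A-\Sigma_B=\mathbb E[(A-B)(A-\mathbb EA)^\top+(B-\mathbb EB)(A-B)^\top]$ gives $\|\Sigma_A-\Sigma_B\|_F\le2d\operatorname{diam}\mathcal I(\mathcal Y)$. Now apply (3). $\square$

### A.4 Proof of Theorem 4.3

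The upper bound follows from (2) and (7).

For the lower bound, let $\phi\in\mathcal C$ and $v\in\mathbb R^D$, and put

$$E(\phi,v)=\mathbb E\|\nabla\phi(Z+v)-\nabla\phi(Z)\| .$$

Let $\nu$ be the law of $Y^*=\nabla\phi(Z)$, let $\hat Y=\nabla\phi(Z+v)$, and let $\hat\psi$ be the Legendre transform of $\phi$. This is a potential: $\hat\psi\ge-\phi(0)$, and $\hat\psi(\nabla\phi(z))$ grows at most linearly in $z$. Its conjugate is $\phi$, so $Y^*$ is optimal and $\epsilon_2=0$. By convexity,

$$\epsilon_1=\mathbb E\big[\phi(Z)-\phi(Z+v)+\langle v,\nabla\phi(Z+v)\rangle\big]\le\|v\|\,E(\phi,v).$$

Fix $b>\omega(\epsilon)$ and put $r=\epsilon/b$. We claim that $E(\phi,v)<b$ whenever $\|v\|\le r$. Otherwise, replace $\phi$ by $\theta\phi+(1-\theta)\langle y_0,\cdot\rangle$, with $y_0\in\mathcal Y$ and $\theta=b/E(\phi,v)$. The resulting example has error $b$ and total gap at most $\epsilon$, which contradicts $b>\omega(\epsilon)$.

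Split a general $v$ into $\lceil\|v\|/r\rceil$ equal steps and apply the claim to translates of $\phi$. This gives $E(\phi,v)\le b(1+\|v\|/r)$. By Gaussian integration by parts (see (14) below),

$$\sigma\,\mathbb E\Delta\phi(Z+\sigma N)=\mathbb E\langle N,\nabla\phi(Z+\sigma N)-\nabla\phi(Z)\rangle\le b\Big(\sqrt D+\frac{\sigma D}r\Big).$$

For $\sigma=r/\sqrt D$, we obtain $\sigma\kappa_\sigma\le2b\sqrt D$ and $\epsilon/\sigma=b\sqrt D$. Hence $\Omega(\epsilon)\le3b\sqrt D$. Let $b\downarrow\omega(\epsilon)$. $\square$

### A.5 Proof of Theorem 4.4

(a) The set $Q^\top\mathcal Y$ is a convex body in $\mathbb R^H$. Let $\psi_0$ be the Legendre transform of $\phi(x)=\overline{\hat\psi}(Qx)$, restricted to this body. Then $-\phi(0)\le\psi_0(Q^\top y)\le\hat\psi(y)$. Together with the Fenchel–Young inequality, this gives $\overline{\psi_0}=\phi$. Therefore

$$g_{\psi_0}(x,Q^\top y)\le g_{\hat\psi}(Qx,y).$$

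Apply (6) and (10) in $\mathbb R^H$, with input $X$ and responses $Q^\top\hat Y$ and $Q^\top Y^*$.

For sharpness, apply the construction of Appendix A.2 to $\mu$, the identity embedding and $Q^\top\mathcal Y$. Choose one preimage in $\mathcal Y$ for each point of $F$. Lift the data, the generators and the potential to these preimages, with potential $+\infty$ elsewhere. The gaps and the projected errors are unchanged.

(b) Put $W=\hat Y-Y^*$, $g_1=g_{\hat\psi}(Z,\hat Y)$ and $g_2=g_{\hat\psi}(Z,Y^*)$. For $0<\theta<1$, the hypothesis gives

$$0\le g_{\hat\psi}\big(Z,\theta\hat Y+(1-\theta)Y^*\big)\le\theta g_1+(1-\theta)g_2-\frac{\theta(1-\theta)}2\big(\beta\|W\|^2-\rho\|Q^\top W\|^2\big).$$

Divide by $\theta(1-\theta)$ and optimize over $\theta$:

$$\beta\|W\|^2\le2(\sqrt{g_1}+\sqrt{g_2})^2+\rho\|Q^\top W\|^2 .$$

For the first bound, take square roots and expectations, and use Jensen's inequality and (a). For the second, take expectations and use Minkowski's inequality, $\|Q^\top W\|\le\operatorname{diam}(Q^\top\mathcal Y)$ and (a). $\square$

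### A.6 Proof of Theorem 4.5

Put $Y_1=\hat Y$, $Y_2=Y^*$, $A_i=Q^\top Y_i$, $d=\mathbb E\|A_1-A_2\|$ and $\phi(x)=\overline{\hat\psi}(Qx)$. Identity (2) still holds. Since the gaps are finite, $\phi(X)$ and $\hat\psi(Y_i)$ are integrable.

Let $I\in\{1,2\}$ maximize $\langle N,A_i\rangle$, with ties broken by an independent fair coin. By symmetry of $N$, the index $I$ is uniform and independent of $(X,Y_1,Y_2)$. Hence

$$\mathbb E\langle X,A_I\rangle=\ell,\qquad\mathbb E\phi(X)+\mathbb E\hat\psi(Y_I)=\ell+\frac\epsilon2 .$$

Also, $\mathbb E\langle N,A_I\rangle=\frac12\mathbb E|\langle N,A_1-A_2\rangle|=d/\sqrt{2\pi}$.

The vector $X'=X\cos\theta+N\sin\theta$ has the same law as $X$, and $\phi(X')+\hat\psi(Y_I)\ge\langle X',A_I\rangle$. Taking expectations gives

$$\ell+\frac\epsilon2\ge\ell\cos\theta+\frac d{\sqrt{2\pi}}\sin\theta\qquad\text{for all }\theta .$$

Thus $(\ell+\epsilon/2)^2\ge\ell^2+d^2/(2\pi)$, which is the claim.

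For equality, choose $y$ with $a=\|Q^\top y\|>0$. Take $\hat G\equiv y$, let $\nu$ be the Dirac mass at $-y$, and let $\hat\psi$ be $0$ at $\pm y$ and $+\infty$ elsewhere. Then $\ell=0$, $d=2a$ and $\epsilon=2a\sqrt{2/\pi}$. $\square$

### A.7 Proof of Proposition 5.1

Let $p$ be a probability density of bounded variation and let $\phi\in\mathcal C$. Integrate by parts against smooth cutoffs that increase to $1$ and whose gradients tend uniformly to $0$. Since $\nabla\phi$ is bounded and $\Delta\phi\ge0$, we obtain

$$\int\Delta\phi\;p\,dz=-\int\langle\nabla\phi,d(\nabla p)\rangle . \tag{14}$$

*Part 1.* By (14),

$$\mathbb E\Delta\phi(z+\sigma N)=\sigma^{-1}\mathbb E\langle N,\nabla\phi(z+\sigma N)\rangle\le w(\mathcal Y)/\sigma .$$

Integrate against $\alpha_0$. For equality, translate the Dirac mass to $0$ and take $\phi=h_{\mathcal Y}*\gamma_\theta$ with $\theta\to0$. The gradients are bounded and converge almost everywhere to $\nabla h_{\mathcal Y}$, and $\langle N,\nabla h_{\mathcal Y}(\sigma N)\rangle=h_{\mathcal Y}(N)$.

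*Part 2.* Translating $\mathcal Y$ does not change $\kappa$, so we may assume $\|\nabla\phi\|\le R$. Then (14) gives the upper bound, which equals $2DR$ for the cube. The gradient of $R\max_j|z_j-\frac12|$ is $R$ times the outer normal at almost every boundary point of the cube. Its mollifications therefore attain $2DR$ in the limit.

*Part 3.* We use the transport proof of the Sobolev inequality, which goes back to Gromov (see Cordero-Erausquin et al., 2004). Let $p_\sigma$ be the density of $\alpha*\gamma_\sigma$, and put $q=D/(D-1)$ and $J=\int p_\sigma^q$.

By Brenier (1991), there is a convex $\phi$ whose gradient pushes the density $p_\sigma^q/J$ to the uniform distribution on $\mathcal Y$. Since $p_\sigma>0$, the function $\phi$ is finite everywhere and $\nabla\phi\in\mathcal Y$ almost everywhere. By McCann (1997), its Alexandrov Hessian satisfies

$$\det\nabla^2\phi=\operatorname{vol}(\mathcal Y)\,p_\sigma^q/J\quad\text{almost everywhere.}$$

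The distributional Laplacian of a convex function dominates the trace of its Alexandrov Hessian. Since $\phi*\gamma_\sigma\in\mathcal C$, the arithmetic–geometric mean inequality gives

$$\kappa\ge\int\Delta(\phi*\gamma_\sigma)\,d\alpha\ge D\int p_\sigma(\det\nabla^2\phi)^{1/D}dz=D\operatorname{vol}(\mathcal Y)^{1/D}\|p_\sigma\|_{L^q}.$$

As $\sigma\to0$, a subsequence of $p_\sigma$ converges weakly in $L^q$. The limit is a density of $\alpha$ and satisfies the same bound. $\square$
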